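\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\prop}{\mathrm{prop}}

\title{Sharp Sample Complexity of Distributionally Robust\\
PAC Learning under Every $f$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the sample complexity of
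distributionally robust PAC learning with the $0$--$1$-loss over an
$f$-divergence ball, for every $f$ and every radius $\rho$. Let $\alpha(q)$
be the largest classification error whose robust risk is at most $q$. For a
class of VC dimension $d$, the agnostic sample complexity has order
\[
\sup_{\eps\le q<1}\frac{q^2}{\eps^2\alpha(q)}\cdot(d+\log\delta^{-1}).
\]
For Cressie--Read divergences of order $k$, this removes both the logarithmic
gap and the $k$-dependent constants from the theorem of Aigner-Horev,
Rosenberg and Weiss. It also settles the Kullback--Leibler case, which they
left open: the realizable and agnostic orders are
\[
\frac{\e^{\rho/\eps}}{\eps}\,(d+\log\delta^{-1})
\qquad\text{and}\qquad
\Bigl(\frac1{\eps^2}+\frac{\e^{\rho/\eps}}{\eps}\Bigr)(d+\log\delta^{-1}).
\]
The upper bounds are attained by the improper learner of Mathiasen, Qian and
Zhivotovskiy.

We also find the worst-case sample complexity of proper learning up to
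universal constants, show that empirical risk minimization attains it, and
extend this rate to bounded real-valued losses. At a fixed positive radius,
properness costs a factor of order $1/\eps$ for Kullback--Leibler,
$\log(1/\eps)$ for $1<k\le2$, and $1$ for $k>2$.
\end{abstract}

\section{Introduction}

A classifier is often used on a population that differs from the one it was
trained on. Distributionally robust learning accounts for this by charging
the classifier its largest error over a ball of distributions around the
training distribution \citep{hu2018,duchi2021}. The basic statistical question
is how many additional samples this stronger requirement takes.

For the $0$--$1$-loss and an $f$-divergence ball, the robust risk of a
classifier is a function of its ordinary error. \citet{arw2026} estimated the
derivative of this function for each Cressie--Read divergence of order $k>1$.
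From it they obtained the realizable sample complexity up to factors depending
on $k$, and the agnostic one up to an additional logarithm. Their estimates
degenerate as $k\downarrow1$, and they posed the Kullback--Leibler (KL) case
as an open problem.

We show that the concavity of this function suffices to determine the sample
complexity. The result is one formula, with universal constants, for all
divergences and all radii. A second formula describes proper learning.

\medskip\noindent\emph{Notation.}
The constants implicit in $\lesssim$, $\gtrsim$, $\asymp$ and $\Theta$ are
universal unless stated otherwise. Logarithms are natural,
$[m]=\{1,\dots,m\}$, and $\vee$ and $\wedge$ denote maximum and minimum.

\subsection{Robust PAC Learning: Problem Setup}

Let $f:[0,\infty)\to(-\infty,\infty]$ be convex and lower semicontinuous with
$f(1)=0$, and let $\rho\ge0$. The uncertainty set around a distribution $P$ is
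\[
\mathcal U(P)=\bigl\{Q\ll P:\ \EE_P f(dQ/dP)\le\rho\bigr\}.
\]
We usually omit $f$ and $\rho$ from the notation. The Cressie--Read divergence
of order $k>1$ and the KL divergence, which we count as order $k=1$, are
given by
\[
f_k(t)=\frac{t^k-kt+k-1}{k(k-1)},\qquad f_1(t)=t\log t-t+1.
\]

For a distribution $P$ on $\X\times\{-1,1\}$ and a measurable classifier
$g:\X\to\{-1,1\}$, the error and the robust risk are
\[
p_g=P(g(X)\ne Y),\qquad \RR(g;P)=\sup_{Q\in\mathcal U(P)}Q(g(X)\ne Y).
\]
Let $\HH$ be a class of measurable classifiers. A learning rule maps $n$
independent draws from $P$ to a classifier $\hat g$. It is \emph{proper} if
$\hat g$ always lies in $\HH$. As in \citet{mqz2026}, data-dependent maps are
assumed measurable.

\begin{definition}[Robust sample complexities]\label{def:M}
Let $r\in[0,1]$ and $\eps,\delta\in(0,1)$. A rule is
\emph{$(r,\eps,\delta)$-accurate} if
\[
\RR(\hat g;P)\le\inf_{h\in\HH}\RR(h;P)+\eps
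\]
with probability at least $1-\delta$, for every $P$ under which some $h\in\HH$
has $\RR(h;P)\le r$. The least sample size of such a rule is denoted
$\MM_r(\eps,\delta;\HH)$, and the least sample size of a proper one
$\MM^{\prop}_r(\eps,\delta;\HH)$. Either may be infinite.
\end{definition}

Thus $r=0$ is the realizable case and $r=1$ is the agnostic case. Write $P_n$
for the empirical distribution and $\hat p_h$ for the empirical error of $h$.
A \emph{distributionally robust empirical risk minimizer} (DRERM) is any
minimizer of $\RR(h;P_n)$ over $\HH$.

\subsection{Earlier Results}\label{sec:prior}

It is known that $\RR(g;P)=\QQ(p_g)$ for a nondecreasing \emph{event-inflation
map} $\QQ:[0,1]\to[0,1]$ that depends only on $f$ and $\rho$
\citep{jiang2016,hu2018}. In particular, minimizing the empirical error
produces a DRERM. \citet{zhou2023} gave the first VC bounds, for $k=2$. For
fixed $k>1$, $k_\star=k/(k-1)$, and $\eps$ below a threshold depending on $k$,
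\citet{arw2026} proved
\begin{equation}\label{eq:arw}
\begin{aligned}
\MM_0&=\Theta_k\Bigl(\Bigl(\frac1\eps+\frac{\rho^{1/(k-1)}}{\eps^{k_\star}}\Bigr)
(d+\log\delta^{-1})\Bigr),\\
\MM_1&=\tilde\Theta_k\Bigl(\Bigl(\frac1{\eps^2}+
\frac{\rho^{1/(k-1)}}{\eps^{k_\star\vee2}}\Bigr)(d+\log\delta^{-1})\Bigr).
\end{aligned}
\end{equation}
Here the constants depend on $k$ and the tilde hides a logarithm. They also
showed that proper learners need the logarithm in the realizable case.

The exponent $k_\star\vee2$ appears earlier in the work of \citet{duchi2021}
on bounded losses. For general $f$, \citet{li2026} studies estimation of the
robust mean of a single bounded random variable. He shows that
distribution-free estimation requires $f$ to be superlinear, and gives upper
and lower bounds in terms of the growth of $f$. His upper bound contains a
supremum over scales of the same shape as ours; see Section~\ref{sec:compare}.

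In ordinary classification, the optimal excess error as a function of the best
error in the class has been found only recently. \citet{hanneke2016} settled
the realizable case. \citet{hlz2024} covered most of the remaining range and
showed that proper rules are suboptimal. \citet{mqz2026} then constructed a
learner that is optimal over the entire range.

Three questions remain for robust learning. Is the logarithm in \eqref{eq:arw}
needed? What are the rates for KL and for other divergences? When is DRERM
optimal?

\subsection{Main Results: Abridged Statements}

For $q\in[0,1)$, let
\[
\alpha(q)=\max\{p\in[0,1]:\QQ(p)\le q\}.
\]
Put $I_r(\eps)=[\eps,\eps+r]\cap(0,1)$ and define
\begin{equation}\label{eq:proxies}
\Psi_r(\eps)=\sup_{q\in I_r(\eps)}\frac{q^2}{\eps^2\alpha(q)},
\qquad
\Phi_r(\eps)=\sup_{q\in I_r(\eps)}\frac{q^2}{\eps^2\alpha(q)}
\log\frac{\e}{\alpha(q)}.
\end{equation}
Both are infinite if $\alpha(\eps)=0$ and finite otherwise.

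\begin{theorem}[Main result]\label{thm:main}
Let $f$ and $\rho\ge0$ be arbitrary, and let $r\in[0,1]$, $\eps\in(0,1/32]$,
$\delta\in(0,1/16]$ and $1\le d<\infty$.
\begin{enumerate}
\item[(i)] Every class with $\VC(\HH)=d$ and $|\HH|\ge3$ satisfies
\[
\MM_r(\eps,\delta;\HH)\asymp\Psi_r(\eps)\,(d+\log\delta^{-1}).
\]
One rule, independent of $f,\rho,r,\eps,\delta$, attains the upper bound.
\item[(ii)] For proper learning,
\[
\sup_{\HH:\,\VC(\HH)=d}\MM^{\prop}_r(\eps,\delta;\HH)
\asymp d\,\Phi_r(\eps)+\Psi_r(\eps)\log\delta^{-1}.
\]
Every DRERM attains the upper bound. One class, depending only on $d$, gives
the lower bound.
\end{enumerate}
\end{theorem}

For the Cressie--Read family the suprema can be evaluated. For $s\ge0$, set
\[
E_k(s)=\bigl(1+k(k-1)s\bigr)^{1/(k-1)}\quad(k>1),\qquad E_1(s)=\e^s.
\]

\begin{corollary}[Cressie--Read and KL divergences]\label{cor:CR}
Let $f=f_k$ with $k\ge1$. Under the assumptions of Theorem~\ref{thm:main}(i),
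and with constants independent of $k$ and $\rho$,
\begin{align*}
\MM_0(\eps,\delta;\HH)&\asymp\frac{E_k(\rho/\eps)}{\eps}\,(d+\log\delta^{-1}),\\
\MM_1(\eps,\delta;\HH)&\asymp
\Bigl(\frac{E_k(\rho/\eps)}{\eps}+\frac{E_k(\rho)}{\eps^2}\Bigr)(d+\log\delta^{-1}).
\end{align*}
\end{corollary}

For fixed $k>1$, the function $E_k(s)$ is comparable to $1+s^{1/(k-1)}$, so
the corollary gives \eqref{eq:arw} without the tilde.
Proposition~\ref{prop:CR} evaluates the proper rates, and
Table~\ref{tab:rates} summarizes the agnostic case.
Theorem~\ref{thm:losses} extends the agnostic proper rate to bounded losses.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lcccc@{}}
\hline
&\multicolumn{2}{c}{\citet{arw2026}}&\multicolumn{2}{c}{This paper (exact order)}\\
&Lower bound&Upper bound&All rules&Proper rules\\
\hline
KL&open&open&$d\,\e^{\rho/\eps}\eps^{-1}$&$d\,\e^{\rho/\eps}\eps^{-2}$\\
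$1<k<2$&$d\eps^{-k_\star}$&$d\eps^{-k_\star}\log\frac1\eps$
&$d\eps^{-k_\star}$&$d\eps^{-k_\star}\log\frac1\eps$\\
$k=2$&$d\eps^{-2}$&$d\eps^{-2}\log\frac1\eps$&$d\eps^{-2}$&$d\eps^{-2}\log\frac1\eps$\\
$k>2$&$d\eps^{-2}$&$d\eps^{-2}\log\frac1\eps$&$d\eps^{-2}$&$d\eps^{-2}$\\
\hline
\end{tabular}
\caption{Agnostic sample complexity as $\eps\downarrow0$, with $k$, $\rho>0$
and $\delta$ fixed. The last column refers to the worst class of VC dimension
$d$. Its entry for $1<k<2$ already follows from \citet{arw2026}.}
\label{tab:rates}
\end{table}

\subsubsection{Overview of the Approach}

Guaranteeing error at most $p'$ when the class contains a hypothesis of error
$p<p'$ takes about
\[
\frac{d+\log\delta^{-1}}{(\sqrt{p'}-\sqrt p)^2}
\]
samples. The upper bound is the theorem of \citet{mqz2026}, and the lower
bound is classical. The robust problem is therefore governed by the smallest
increment of $\sqrt\alpha$ over an interval of length $\eps$. This quantity is
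an inverse Hellinger modulus of continuity, in the spirit of
\citet{donoho1991}.

Two observations identify it. First, $\alpha$ is convex and vanishes at zero,
so
\[
\sqrt{\alpha(q)}-\sqrt{\alpha(q-\eps)}\ge\frac{\eps}{2q}\sqrt{\alpha(q)}.
\]
For a given $q$ this can be far from equality, as happens for KL. Second,
$[0,q]$ contains about $q/\eps$ disjoint intervals of length $\eps$, so on one
of them $\sqrt\alpha$ increases by $O((\eps/q)\sqrt{\alpha(q)})$. The first
bound thus becomes tight after minimizing over $q$, which explains
\eqref{eq:proxies}.

The accuracy $\eps$ must be kept intact throughout. For KL, replacing $\eps$
by $\eps/2$ multiplies the realizable rate by about $\e^{\rho/\eps}$. In
particular, we cannot bound the excess risk of DRERM by twice a uniform
deviation of robust risks. We add the two deviations on the scale of ordinary
errors and apply $\QQ$ afterwards.

\medskip\noindent\emph{Organization.}
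Section~\ref{sec:EI} concerns the maps $\QQ$ and $\alpha$.
Section~\ref{sec:rates} states the upper and lower bounds that make up
Theorem~\ref{thm:main}, and the extension to bounded losses.
Section~\ref{sec:compare} returns to earlier work and to KL. The proofs for
Sections~\ref{sec:EI} and~\ref{sec:rates} are in Appendices~\ref{app:EI}
and~\ref{app:rates}.

\section{Event Inflation and Its Inverse}\label{sec:EI}

\subsection{General Divergences}

For $p\in(0,1)$ and $q\in[0,1]$, put
\[
D_f(q\|p)=pf\Bigl(\frac qp\Bigr)+(1-p)f\Bigl(\frac{1-q}{1-p}\Bigr),
\qquad
\QQ(p)=\sup\{q:D_f(q\|p)\le\rho\},
\]
and set $\QQ(0)=0$ and $\QQ(1)=1$. Part (a) below is the known scalar
reduction. Part (d) gives the classification counterpart of the dichotomy of
\citet{li2026}.

\begin{lemma}[Shape of the inflation map]\label{lem:shape}
\leavevmode
\begin{enumerate}
\item[(a)] On any probability space,
$\sup_{Q\in\mathcal U(P)}Q(A)=\QQ(P(A))$ for every event $A$.
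\item[(b)] The map $\QQ$ is concave and nondecreasing on $[0,1]$ and continuous
on $(0,1]$. If $p<p'$ and $\QQ(p)<1$, then $\QQ(p)<\QQ(p')$.
\item[(c)] The map $\alpha$ is well defined, convex and nondecreasing on
$[0,1)$, with $0\le\alpha(q)\le q$. Moreover, $\QQ(p)\le q$ if and only if
$p\le\alpha(q)$.
\item[(d)] If $f$ is real-valued and $\rho>0$, then $\alpha$ is positive on all
of $(0,1)$ if and only if $f(t)/t\to\infty$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

Call $G:[0,1]\to[0,1]$ \emph{admissible} if it is concave and nondecreasing
and $G\le\QQ$. For classification we need only $G=\QQ$. Other admissible maps
arise for real-valued losses. The next two lemmas are the two observations
from the overview.

\begin{lemma}[Every increment requires a gap]\label{lem:every}
Let $G$ be admissible, and let $p,s\in[0,1]$ satisfy $G(p)\le r$ and
$G(s)>G(p)+\eps$. Then $q=G(p)+\eps$ lies in $I_r(\eps)$, and
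\[
s>\alpha(q),\qquad s-p\ge\frac{\eps s}{q}.
\]
\end{lemma}

\begin{lemma}[Some increment has a small gap]\label{lem:some}
Let $\eps\le1/32$, $\alpha(\eps)>0$ and $q\in I_r(\eps)$. There is $t\in[0,r]$
with $t+\eps\le1/32$ such that $p=\alpha(t)$ and $p'=\alpha(t+\eps)$ satisfy
\[
p<p'\le\alpha(q)\wedge\frac1{32},
\qquad
\frac{p'}{(p'-p)^2}\ge2^{-14}\frac{q^2}{\eps^2\alpha(q)}.
\]
\end{lemma}

\subsection{The Cressie--Read Family}

Here $\alpha$ can be found to within a factor $\e$, uniformly in the order.

\begin{lemma}[Inverse inflation]\label{lem:CR}
Let $f=f_k$ with $k\ge1$. For all $\rho\ge0$ and $q\in(0,1)$,
\[
E_k(\rho/q)\le\frac{q}{\alpha(q)}\le\e\,E_k(\rho/q).
\]
\end{lemma}

\begin{proposition}[Explicit rates]\label{prop:CR}
Let $f=f_k$ with $k\ge1$, and let $\rho\ge0$ and $\eps\in(0,1)$. Put
$T=E_k(\rho/\eps)/\eps$ and $\bar r=(r+\eps)\wedge1$. Then
\[
\Psi_r(\eps)\asymp T+\frac{\bar r\,E_k(\rho/\bar r)}{\eps^2},
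\qquad \Phi_0(\eps)\asymp T\log(\e T).
\]
If $1\le k\le2$, then
\[
\Psi_1(\eps)\asymp\frac1{\eps^2}+T,\qquad
\Phi_1(\eps)\asymp\frac1{\eps^2}+T\log(\e T).
\]
If $k\ge2$ and $\tau=\rho^{1/(k-1)}$, then, with $1/0=\infty$,
\[
\Psi_1(\eps)\asymp\frac{1+\tau}{\eps^2},\qquad
\Phi_1(\eps)\asymp\frac1{\eps^2}\Bigl[1+\tau\log(\e+\tau)
+\tau\min\Bigl\{\log\frac1\eps,\frac{k-1}{k-2}\Bigr\}\Bigr].
\]
\end{proposition}

Corollary~\ref{cor:CR} follows from Theorem~\ref{thm:main} and the first
formula, with $r=0$ and $r=1$.

\section{Sample Complexity Bounds}\label{sec:rates}

Throughout this section $f$, $\rho$ and $r$ are arbitrary, $d\ge1$, and
$\eps,\delta\in(0,1)$ unless a smaller range is given. Theorem~\ref{thm:main}
is the conjunction of Theorems~\ref{thm:upper}, \ref{thm:lower},
\ref{thm:drerm} and~\ref{thm:proper}. Since $\Psi_r(\eps)\ge1/\eps$, rounding
sample sizes to integers affects only the constants.

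\subsection{Uniform Deviations}

The following is a version of the bound of \citet{lls2001} that holds at all
scales at once; compare \citet[Theorem~1]{hlz2024}. Let
$\Lambda(s)=d\log(\e/s)+\log\delta^{-1}$.

\begin{lemma}[Relative deviations]\label{lem:dev}
There is a universal constant $K$ with the following property. Set
$\omega(s)=\sqrt{Ks\Lambda(s)/n}$ for $s\in(0,1]$, and $\omega(0)=0$. If
$\mathcal A$ is a class of events of VC dimension at most $d$, then with
probability at least $1-\delta$,
\begin{equation}\label{eq:dev}
|P(A)-P_n(A)|\le\omega\bigl(P(A)\vee P_n(A)\bigr)
\qquad\text{for all }A\in\mathcal A.
\end{equation}
\end{lemma}

The function $\omega$ is continuous and nondecreasing on $[0,1]$. Our upper
bounds for proper rules hold under the condition
\begin{equation}\label{eq:n}
n>4K\bigl(d\,\Phi_r(\eps)+\Psi_r(\eps)\log\delta^{-1}\bigr).
\end{equation}

\begin{lemma}[Stability]\label{lem:stable}
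Assume \eqref{eq:n}. If $G$ is admissible and $p,s\in[0,1]$ satisfy
$G(p)\le r$ and $s-p\le2\omega(s)$, then $G(s)\le G(p)+\eps$.
\end{lemma}

\subsection{Unrestricted Rules}

The next theorem, and with it the upper bound in Theorem~\ref{thm:main}(i),
relies on \citet{mqz2026}. No other result of this section does.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C$ such that, for every class with
$\VC(\HH)=d$, the learner of \citet{mqz2026} is $(r,\eps,\delta)$-accurate
whenever $n\ge C\,\Psi_r(\eps)(d+\log\delta^{-1})$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eps\le1/32$ and $\delta\le1/16$. Every class with $\VC(\HH)=d$ and
$|\HH|\ge3$ satisfies
$\MM_r(\eps,\delta;\HH)\gtrsim\Psi_r(\eps)(d+\log\delta^{-1})$.
\end{theorem}

Since $\alpha$ is nondecreasing, restricting the supremum in $\Psi_1(\eps)$ to
$q\le1/32$ loses at most a factor $32^2$. Under the assumptions of
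Theorem~\ref{thm:lower}, the realizable sample complexity therefore determines
the agnostic one:
\[
\MM_1(\eps,\delta;\HH)\asymp
\sup_{\eps\le q\le1/32}\Bigl(\frac q\eps\Bigr)^2\MM_0(q,\delta;\HH).
\]

\subsection{Proper Rules}

\begin{theorem}[Upper bound for DRERM]\label{thm:drerm}
If $\VC(\HH)=d$ and \eqref{eq:n} holds, then every DRERM is
$(r,\eps,\delta)$-accurate.
\end{theorem}

For the lower bound, let $\X_d$ consist of anchor points $a_1,a_2,\dots$ and
all triples $(m,i,j)$ with $m\ge2$, $i\in[d]$ and $j\in[m]$. For $m\ge2$ and
$J\in[m]^d$, let $h_{m,J}$ take the value $1$ exactly on
\[
\{a_1,\dots,a_m\}\cup\{(m,i,J_i):i\in[d]\}.
\]
Let $\HH_d$ be the class of all $h_{m,J}$. The anchors allow a distribution to
force a particular value of $m$, so one class serves for all parameters.

\begin{theorem}[Lower bound for proper rules]\label{thm:proper}
The class $\HH_d$ has VC dimension $d$. For $\eps\le1/32$ and $\delta\le1/16$,
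\[
\MM_r^{\prop}(\eps,\delta;\HH_d)\gtrsim
d\,\Phi_r(\eps)+\Psi_r(\eps)\log\delta^{-1}.
\]
\end{theorem}

\subsection{Bounded Losses}

Let $\mathcal L$ be a class of measurable functions with values in $[0,1]$,
and put $\RR(\ell;P)=\sup_{Q\in\mathcal U(P)}\EE_Q\ell$. The class is
\emph{VC-major of dimension at most $d$} if the sets $\{\ell>t\}$, with
$\ell\in\mathcal L$ and $t\in[0,1)$, form a class of VC dimension at most $d$.
For example, a bounded monotone margin loss applied to linear predictors gives
a VC-major class.

\begin{theorem}[Bounded losses]\label{thm:losses}
Let $\mathcal L$ be VC-major of dimension at most $d$, and assume
\eqref{eq:n} with $r=1$. There is a rule selecting $\hat\ell\in\mathcal L$
such that, for every $P$, with probability at least $1-\delta$,
\[
\sup_{\ell\in\mathcal L}|\RR(\ell;P)-\RR(\ell;P_n)|\le\eps
\qquad\text{and}\qquad
\RR(\hat\ell;P)\le\inf_{\ell\in\mathcal L}\RR(\ell;P)+\eps.
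\]
For $\eps\le1/32$ and $\delta\le1/16$, there is such a class on which the
second guarantee requires
$n\gtrsim d\,\Phi_1(\eps)+\Psi_1(\eps)\log\delta^{-1}$.
\end{theorem}

\section{Relation to Prior Work and the KL Rates}\label{sec:compare}

The framework, the use of the event-inflation map, and the transfer of optimal
classical learners through it come from \citet{arw2026}. They use $\alpha$ in
their realizable lower bound. Their agnostic analysis rests on a two-sided
estimate of $\QQ'$ that is specific to $f_k$, and it finds the hardest
instances at one of two extreme error scales. Lemmas~\ref{lem:every}
and~\ref{lem:some} take the place of that estimate. Our results also show when
the logarithm in their agnostic bound for DRERM is real. For fixed $\rho>0$ it
can be removed when $k>2$. When $1<k\le2$, no proper rule can remove it on
$\HH_d$.

For one variable bounded by $1$ and superlinear $f$, \citet{li2026} states the
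estimation bounds
\[
O\Bigl(\frac1{\eps^2}\sup_{\eps\le q\le1}q\,\gamma^{-1}(\rho/q)\Bigr)
\qquad\text{and}\qquad
\Omega\Bigl(\frac1{\eps^2}+\frac{\gamma^{-1}(\rho/(2\eps))}{\eps}\Bigr),
\]
where $\gamma(t)=f(t)/t$ for $t\ge1$. The factor $\gamma^{-1}(\rho/q)$ plays
the role of our $q/\alpha(q)$. For KL, a constant inside $\gamma^{-1}$ changes
the exponent of the rate. Our bounds concern learning over a class, have no
such loss, and include a matching lower bound at every scale $q$. For a single
variable, Theorem~\ref{thm:losses} carries a logarithm and does not subsume
his upper bound.

Intermediate scales do matter for general $f$. Take $f(t)=(t-1)_+$ for
$t\le B$ and $f(t)=\infty$ for $t>B$, where $B\ge1$. Then
$\alpha(q)=(q/B)\vee(q-\rho)$. With $B=1/\eps$ and $\rho=\sqrt\eps$, the two
ends of $I_1(\eps)$ contribute $O(\eps^{-2})$ to $\Psi_1(\eps)$ as
$\eps\downarrow0$, whereas $q=\sqrt\eps$ contributes $\eps^{-5/2}$.

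Theorem~\ref{thm:main} also applies when $f$ is not superlinear. For total
variation, $\alpha(q)=(q-\rho)_+$. Among accuracies $\eps\le1/32$, those with
$\eps\le\rho$ are unattainable, and for the others
$\Psi_1(\eps)\asymp(\eps-\rho)^{-1}+\eps^{-2}$.

\subsection{The KL Rates}

With $k=1$, Proposition~\ref{prop:CR} reads
\[
\Psi_0(\eps)\asymp\frac{\e^{\rho/\eps}}\eps,\qquad
\Psi_1(\eps)\asymp\frac1{\eps^2}+\frac{\e^{\rho/\eps}}\eps,\qquad
\Phi_1(\eps)\asymp\frac1{\eps^2}+\frac{\e^{\rho/\eps}}\eps
\Bigl(\frac\rho\eps+\log\frac\e\eps\Bigr).
\]
Together with Theorem~\ref{thm:main}, this answers the question of
\citet[Section~4.1]{arw2026} and confirms the non-polynomial behavior they
anticipated. The classical realizable rate survives exactly when
$\rho=O(\eps)$. The classical agnostic rate survives exactly when
$\rho\le\eps\log(1/\eps)+O(\eps)$. For fixed $\rho>0$ and fixed confidence,
proper rules on $\HH_d$ need more samples than unrestricted ones by a factor
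of order $\rho/\eps$ as $\eps\downarrow0$.

\appendix

\section{Proofs for Section~\ref{sec:EI}}\label{app:EI}

\subsection{Proof of Lemma~\ref{lem:shape}: Shape of the Inflation Map}

(a) Let $p=P(A)$. If $p\in\{0,1\}$, absolute continuity gives the claim.
Otherwise, Jensen's inequality on $A$ and on its complement gives
$\EE_Pf(dQ/dP)\ge D_f(Q(A)\|p)$. For each $q\in[0,1]$, equality holds for the
density equal to $q/p$ on $A$ and to $(1-q)/(1-p)$ elsewhere.

(b) The perspective $(p,q)\mapsto pf(q/p)$ is jointly convex, so the set
$\{(p,q)\in(0,1)\times[0,1]:D_f(q\|p)\le\rho\}$ is convex. Its upper boundary
$\QQ$ is therefore concave, and hence continuous, on $(0,1)$. The bounds
$p\le\QQ(p)\le1$ give continuity at $1$. Since $\QQ\ge0=\QQ(0)$, concavity
extends to $[0,1]$. For $p<p'$, concavity on $[p,1]$ gives
\[
\QQ(p')\ge\QQ(p)+\frac{p'-p}{1-p}\bigl(1-\QQ(p)\bigr),
\]
which proves both monotonicity claims.

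(c) By (b), the set $\{p:\QQ(p)\le q\}$ is a closed interval containing $0$.
It lies in $[0,q]$ and grows with $q$. Only convexity remains. Let
$\theta\in(0,1)$ and $p_i\in(\alpha(q_i),1]$ for $i=1,2$. Then
\[
\QQ(\theta p_1+(1-\theta)p_2)\ge\theta\QQ(p_1)+(1-\theta)\QQ(p_2)
>\theta q_1+(1-\theta)q_2,
\]
so $\theta p_1+(1-\theta)p_2>\alpha(\theta q_1+(1-\theta)q_2)$. Let
$p_i\downarrow\alpha(q_i)$.

(d) Put $\kappa=\lim_{t\to\infty}f(t)/t$. For $q\in(0,1)$, we have
$D_f(q\|p)\to q\kappa+f(1-q)$ as $p\downarrow0$. Suppose $\kappa=\infty$. For
small $p>0$, the interval $\{q':D_f(q'\|p)\le\rho\}$ contains $p<q$ but not
$q$. Hence $\QQ(p)\le q$ and $\alpha(q)>0$. Suppose instead that
$\kappa<\infty$. For some small $q>0$ the limit is less than $\rho$. Then
$\QQ(p)\ge q$ for all small $p>0$, so $\alpha(q/2)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:every}: Every Increment Requires a Gap}

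We have $\eps\le q\le r+\eps$ and $q<G(s)\le\QQ(s)\le1$. Thus
$q\in I_r(\eps)$ and $s>\alpha(q)$. Monotonicity gives $p<s$. By concavity
and $G(0)=0$,
\[
q-\eps=G(p)\ge\frac ps\,G(s)\ge\frac ps\,q.
\]
This rearranges to $s-p\ge\eps s/q$. \qed

\subsection{Proof of Lemma~\ref{lem:some}: Some Increment Has a Small Gap}

Let $\bar q=q\wedge\frac1{32}$ and $N=\lfloor\bar q/\eps\rfloor$. Since
$\bar q\ge\eps$ and $\bar q\ge q/32$, we have $N\ge1$ and
$N\ge\bar q/(2\eps)\ge q/(64\eps)$. The $N$ increments
\[
\sqrt{\alpha(j\eps)}-\sqrt{\alpha((j-1)\eps)},\qquad j\in[N],
\]
sum to $\sqrt{\alpha(N\eps)}\le\sqrt{\alpha(q)}$. Choose $j$ whose increment is
at most $\sqrt{\alpha(q)}/N$, and set $t=(j-1)\eps$. Then $t+\eps\le\bar q$,
so $t\le q-\eps\le r$ and $p'\le\alpha(q)\wedge\frac1{32}$. Convexity and
$\alpha(0)=0$ give $p'-p\ge\alpha(\eps)>0$. Finally,
\[
\frac{p'}{(p'-p)^2}\ge\frac1{4(\sqrt{p'}-\sqrt p)^2}
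\ge\frac{N^2}{4\alpha(q)}\ge2^{-14}\frac{q^2}{\eps^2\alpha(q)},
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:CR}: Inverse Inflation}

If $\rho=0$, then $\alpha(q)=q$ and the claim holds. Let $\rho>0$ and
$p=\alpha(q)$. By Lemma~\ref{lem:shape}, $0<p\le q$ and $\QQ(p)=q$. Since
$q<1$ and $D_{f_k}(\cdot\|p)$ is continuous, $D_{f_k}(q\|p)=\rho$. Put $u=q/p$
and $v=(1-q)/(1-p)\in[1-q,1]$. Then
\begin{equation}\label{eq:v}
0\le(1-q)\log\frac1v\le(1-q)\log\frac1{1-q}\le q.
\end{equation}
For $k=1$ the constraint is $q\log u+(1-q)\log v=\rho$, so \eqref{eq:v} gives
$\rho/q\le\log u\le\rho/q+1$.

For $k>1$ the constraint is $qu^{k-1}+(1-q)v^{k-1}=1+k(k-1)\rho$, that is,
\[
u^{k-1}=1+\frac{k(k-1)\rho}q+\frac{(1-q)(1-v^{k-1})}q.
\]
Since $0\le1-v^{k-1}\le(k-1)\log(1/v)$, the last term lies in $[0,k-1]$ by
\eqref{eq:v}. Consequently
\[
E_k(\rho/q)^{k-1}\le u^{k-1}\le k\,E_k(\rho/q)^{k-1}.
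\]
The claim follows from $k^{1/(k-1)}\le\e$. \qed

\subsection{Proof of Proposition~\ref{prop:CR}: Explicit Rates}

For $q\in(0,1]$, let
\[
\varphi(q)=qE_k(\rho/q),\qquad \lambda(q)=\log\frac{\e E_k(\rho/q)}q.
\]
Both are continuous, and $\lambda$ is nonincreasing with $\lambda\ge1$. By
Lemma~\ref{lem:CR},
\[
\eps^2\Psi_r(\eps)\asymp\max_{[\eps,\bar r]}\varphi,
\qquad
\eps^2\Phi_r(\eps)\asymp\max_{[\eps,\bar r]}\varphi\lambda.
\]
Note that $\varphi(\eps)=\eps^2T$ and $\lambda(\eps)=\log(\e T)$, which gives
the formula for $\Phi_0$. For $k>1$, the function
$\varphi(q)^{k-1}=q^{k-1}+k(k-1)\rho q^{k-2}$ is convex in $\log q$. For $k=1$
the same holds for $\log\varphi(q)=\log q+\rho/q$. So $\varphi$ is maximized
at an endpoint, which gives the formula for $\Psi_r$.

\medskip\noindent\emph{The case $1\le k\le2$.}
Here $E_k$ is convex with $E_k(0)=1$, so $\psi(q)=q(E_k(\rho/q)-1)$ is
nonnegative and nonincreasing. We have $\varphi(q)=q+\psi(q)$ and
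\[
q\lambda(q)=q\log(\e/q)+q\log E_k(\rho/q)\le1+\psi(q).
\]
For $q\in[\eps,1]$ it follows that
\[
\varphi(q)\le1+\varphi(\eps),\qquad
\varphi(q)\lambda(q)\le1+2\psi(q)\lambda(q)\le1+2\varphi(\eps)\lambda(\eps).
\]
Evaluating at $q=\eps$ and $q=1$ gives matching lower bounds.

\medskip\noindent\emph{The case $k\ge2$.}
Put $\beta=(k-2)/(k-1)\in[0,1)$. Since $1\le(k(k-1))^{1/(k-1)}\le4$ and
$x\mapsto x^{1/(k-1)}$ is subadditive,
\[
1\vee\tau q^{\beta-1}\le E_k(\rho/q)\le1+4\tau q^{\beta-1}.
\]
Thus $\varphi(q)\asymp q+\tau q^\beta$, which gives the formula for $\Psi_1$.
The same bounds yield $1\vee\tau\le E_k(\rho/q)\le(1+4\tau)/q$, so
$\lambda(q)\asymp\log(\e+\tau)+\log(1/q)$. Expand the product and use
$q\log(1/q)\le1$ to obtain
\[
\max_{[\eps,1]}\varphi\lambda\asymp(1+\tau)\log(\e+\tau)
+\tau\max_{0\le x\le\log(1/\eps)}x\e^{-\beta x}.
\]
The first term is comparable to $1+\tau\log(\e+\tau)$. The maximum in the
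second is within a factor $\e$ of $\min\{\log(1/\eps),1/\beta\}$. \qed

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}

We treat the deviation bounds, the upper bounds, the lower bounds and bounded
losses, in that order.

\subsection{Deviation Bounds}

\subsubsection{Proof of Lemma~\ref{lem:dev}: Relative Deviations}

We use the following theorem of \citet{lls2001}. There is a universal $c>0$
such that, if $\nu\in(0,1/2]$, $\theta,\delta'\in(0,1)$ and
\[
n\ge\frac{c}{\theta^2\nu}\Bigl(d\log\frac1\nu+\log\frac1{\delta'}\Bigr),
\]
then with probability at least $1-\delta'$ every $A\in\mathcal A$ satisfies
\[
|P(A)-P_n(A)|\le\theta\bigl(P(A)+P_n(A)+\nu\bigr).
\]
For $\theta\ge1$ the conclusion is trivial. Apply it for every integer $j\ge1$
with $\nu=2^{-j}$, $\delta'=2^{-j}\delta$ and
\[
\theta_j^2=\frac{c\,2^j}n\Bigl(d\log2^j+\log\frac{2^j}\delta\Bigr).
\]
All the conclusions hold together with probability at least $1-\delta$.

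Fix $A$ and let $s=P(A)\vee P_n(A)$. We may assume $s>0$. Choose $j$ with
$2^{-j}<s\le2^{1-j}$. Then $2^j\le2/s$, so $\theta_j^2\le4c\Lambda(s)/(ns)$.
Hence $|P(A)-P_n(A)|\le3s\theta_j\le\sqrt{36c\,s\Lambda(s)/n}$, and we take
$K=36c$. \qed

\subsubsection{Proof of Lemma~\ref{lem:stable}: Stability}

Condition \eqref{eq:n} implies $\alpha(\eps)>0$. Suppose that
$G(s)>G(p)+\eps$. Lemma~\ref{lem:every} gives $q\in I_r(\eps)$ with
$s>\alpha(q)$ and $\eps s/q\le s-p\le2\omega(s)$. Square this inequality and
use that $\Lambda(s)/s$ is decreasing:
\[
n\le4K\frac{q^2}{\eps^2}\cdot\frac{\Lambda(s)}s
\le4K\frac{q^2\Lambda(\alpha(q))}{\eps^2\alpha(q)}
\le4K\bigl(d\,\Phi_r(\eps)+\Psi_r(\eps)\log\delta^{-1}\bigr).
\]
This contradicts \eqref{eq:n}. \qed

\subsection{Upper Bounds}

Suppose that some member of $\HH$ has robust risk at most $r$, and that a
classifier $g$ has robust excess risk greater than $\eps$. Then there is
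$h\in\HH$ with
\begin{equation}\label{eq:witness}
\QQ(p_h)\le r\qquad\text{and}\qquad\QQ(p_g)>\QQ(p_h)+\eps.
\end{equation}
Indeed, each inequality holds for some hypothesis, and the one with the
smaller robust risk satisfies both.

\subsubsection{Proof of Theorem~\ref{thm:upper}: Unrestricted Rules}

Let $p^\star=\inf_{h\in\HH}p_h$, $C_0=2\cdot10^8$ and
$\xi=(d+\log(48/\delta))/n$. \citet[Theorem~1]{mqz2026} construct a
deterministic rule, using neither $p^\star$ nor $\delta$, with the following
guarantee. For every $n\ge1$, every $\delta\in(0,1)$ and every $P$ for which
$p^\star$ is attained, with probability at least $1-\delta$,
\[
p_{\hat g}\le p^\star+C_0\bigl(\sqrt{p^\star\xi}+\xi\bigr).
\]
This inequality implies
\begin{equation}\label{eq:mqz}
\sqrt{p_{\hat g}}\le\sqrt{p^\star}+C_0\sqrt\xi.
\end{equation}

The guarantee \eqref{eq:mqz} also holds when $p^\star$ is not attained. To see
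this, fix $h\in\HH$ and $\zeta>0$. Draw $N$ points from $P$ and apply
\eqref{eq:mqz} to their empirical distribution $P_N$, for which the infimum is
attained. The $n$ resampled indices are distinct with probability tending to
$1$ as $N\to\infty$. Given distinct indices, the training sample has law $P^n$
and is independent of the other $N-n$ points. By Chebyshev's inequality, the
$P_N$-errors of $\hat g$ and $h$ then differ from their $P$-errors by $o(1)$ in
probability. Therefore, under $P^n$, the event
$\sqrt{p_{\hat g}}>\sqrt{p_h}+C_0\sqrt\xi+\zeta$ has probability at most
$\delta$. Now let $\zeta\downarrow0$ and $p_h\downarrow p^\star$.

Suppose that \eqref{eq:mqz} holds and that $\hat g$ has robust excess risk
greater than $\eps$. Take $h$ as in \eqref{eq:witness} and put $s=p_{\hat g}$.
By Lemma~\ref{lem:every}, for some $q\in I_r(\eps)$,
\[
C_0\sqrt\xi\ge\sqrt s-\sqrt{p_h}\ge\frac{s-p_h}{2\sqrt s}
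\ge\frac{\eps\sqrt{\alpha(q)}}{2q}\ge\frac1{2\sqrt{\Psi_r(\eps)}}.
\]
Thus $n\le4C_0^2\Psi_r(\eps)(d+\log(48/\delta))$, which is false when $C$ is
large enough. \qed

\subsubsection{Proof of Theorem~\ref{thm:drerm}: DRERM}

The error sets $\{(x,y):h(x)\ne y\}$, $h\in\HH$, have VC dimension at most
$d$. Work on the event \eqref{eq:dev} for these sets. Suppose that a DRERM
$\hat h$ has robust excess risk greater than $\eps$. Take $h$ as in
\eqref{eq:witness} with $g=\hat h$, and put $s=p_{\hat h}$.

We have $\hat p_h-p_h\le\omega(\hat p_h)$. This is trivial if
$\hat p_h\le p_h$, and otherwise it is \eqref{eq:dev}. So
Lemma~\ref{lem:stable} gives
\[
\QQ(\hat p_h)\le\QQ(p_h)+\eps<\QQ(s)\le1.
\]
In particular $\hat p_h<s$ and $p_h<s$. As $\hat h$ is a DRERM,
$\QQ(\hat p_{\hat h})\le\QQ(\hat p_h)<1$, and Lemma~\ref{lem:shape}(b) yields
$\hat p_{\hat h}\le\hat p_h$. The true and empirical errors of $h$ and
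$\hat h$ are thus all at most $s$. Since $\omega$ is nondecreasing,
\[
s-p_h\le(p_{\hat h}-\hat p_{\hat h})+(\hat p_h-p_h)\le2\omega(s).
\]
A second application of Lemma~\ref{lem:stable} gives
$\QQ(s)\le\QQ(p_h)+\eps$, contradicting \eqref{eq:witness}. \qed

\subsection{Lower Bounds}

Fix $\delta\le1/16$. Call a rule a \emph{$(p,p')$-learner} for $\HH$ if its
output has error at most $p'$ with probability at least $1-\delta$ whenever
some member of $\HH$ has error at most $p$.

\begin{lemma}[Lower bounds for ordinary error]\label{lem:gap}
Let $0\le p<p'\le1/32$ and $\Delta=p'-p$.
\begin{enumerate}
\item[(a)] If $\VC(\HH)=d$ and $|\HH|\ge3$, then every $(p,p')$-learner for
$\HH$ has sample size $n\gtrsim p'\Delta^{-2}(d+\log\delta^{-1})$.
\item[(b)] The class $\HH_d$ has VC dimension $d$, and every proper
$(p,p')$-learner for it has sample size
$n\gtrsim p'\Delta^{-2}\,d\log(\e/p')$.
\end{enumerate}
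\end{lemma}

Part (a) is a form of the classical lower bounds; see \citet{devroye1995} and
the localized version in \citet{arw2026}. Part (b) combines the realizable
bound of \citet{bousquet2020} and the agnostic bound of
\citet[Theorem~2]{hlz2024} in one class and one range of parameters. The idea
of hiding $d$ light points among many heavier ones is taken from the latter
paper. We prove the lemma after deducing the theorems.

\subsubsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:proper}}

Consider an $(r,\eps,\delta)$-accurate rule with sample size $n$. Let
$t\in[0,r]$ with $t+\eps<1$. If some $h\in\HH$ has $p_h\le\alpha(t)$, then
$\RR(h;P)\le t\le r$. With probability at least $1-\delta$ the output then has
robust risk at most $t+\eps$, and hence error at most $\alpha(t+\eps)$. So the
rule is an $(\alpha(t),\alpha(t+\eps))$-learner.

If $\alpha(\eps)=0$, take $t=0$. The rule is then a $(0,p')$-learner for every
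$p'\in(0,1/32]$. Lemma~\ref{lem:gap}(a) gives $n\gtrsim1/p'$ for all such
$p'$, so no such rule exists.

If $\alpha(\eps)>0$, fix $q\in I_r(\eps)$ and take $t$ from
Lemma~\ref{lem:some}. Lemma~\ref{lem:gap}(a) gives
\[
n\gtrsim\frac{q^2}{\eps^2\alpha(q)}\,(d+\log\delta^{-1}).
\]
Taking the supremum over $q$ proves Theorem~\ref{thm:lower}. If the rule is
proper for $\HH_d$, then Lemma~\ref{lem:gap}(b) and $p'\le\alpha(q)$ give
\[
n\gtrsim\frac{q^2}{\eps^2\alpha(q)}\,d\log\frac\e{\alpha(q)}.
\]
Hence $n\gtrsim d\,\Phi_r(\eps)$. Together with Theorem~\ref{thm:lower} for
$\HH_d$, this proves Theorem~\ref{thm:proper}. \qed

\subsubsection{Proof of Lemma~\ref{lem:gap}: Ordinary Error}

Put $b=p+8\Delta$ and $\eta=(\sqrt b-\sqrt p)^2$. Then
\[
p'\le b\le8p'\le\frac14,\qquad
\eta\le\frac14,\qquad
\eta\le\frac{(b-p)^2}b\le\frac{64\Delta^2}{p'}.
\]

\medskip\noindent\emph{Proof of (a).}
Suppose there are points $x_0,x_1,\dots,x_m$ and a label $y_0$ such that every
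$\sigma\in\{-1,1\}^m$ is realized on $x_1,\dots,x_m$ by some $h\in\HH$ with
$h(x_0)=y_0$. Let $P_\sigma$ give mass $b/m$ to each $(x_i,\sigma_i)$, mass
$p/m$ to each $(x_i,-\sigma_i)$, and mass $1-b-p$ to $(x_0,y_0)$. Some member
of $\HH$ has error $p$. If $W$ counts the $i\in[m]$ with
$\hat g(x_i)\ne\sigma_i$, then $p_{\hat g}\ge p+8\Delta W/m$. A
$(p,p')$-learner therefore satisfies
\begin{equation}\label{eq:W}
P_\sigma^n(W>m/8)\le\delta\qquad\text{for every }\sigma.
\end{equation}
If $\sigma$ and $\sigma'$ differ in one coordinate, then
$\sum_z\sqrt{P_\sigma(z)P_{\sigma'}(z)}=1-\eta/m$. By Le Cam's inequality
\citep[Lemma~2.3]{tsybakov2009}, the two error probabilities of any test
between $P_\sigma^n$ and $P_{\sigma'}^n$ sum to at least
$\frac12(1-\eta/m)^{2n}$.

The construction is available with $m=1$. Among three distinct hypotheses,
some two are not negatives of each other, so they agree at a point $x_0$ and
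disagree at a point $x_1$. Then \eqref{eq:W} gives
$2\delta\ge\frac12(1-\eta)^{2n}\ge\frac12\e^{-4n\eta}$. As $\delta\le1/16$,
\[
n\ge\frac1{4\eta}\log\frac1{4\delta}\ge\frac{\log\delta^{-1}}{8\eta}.
\]

If $d\ge2$, a shattered set makes the construction available with $m=d-1$.
Take $\sigma$ uniform and apply the testing bound to each coordinate, as in
Assouad's lemma. With \eqref{eq:W}, this gives
\[
\frac{3m}{16}\ge\frac m8+\delta m\ge\EE W
\ge\frac m4\Bigl(1-\frac\eta m\Bigr)^{2n}
\ge\frac m4\Bigl(1-\frac{2n\eta}m\Bigr).
\]
Hence $n\ge(d-1)/(8\eta)$, which also holds trivially for $d=1$. Since
$d+\log\delta^{-1}\le(d-1)+2\log\delta^{-1}$, part (a) follows.

\medskip\noindent\emph{Proof of (b).}
The class $\HH_d$ shatters $\{(2,i,1):i\in[d]\}$. It does not shatter two
anchors, because the label $1$ at the later one forces the label $1$ at the
earlier one. It does not shatter an anchor and a triple, because the label $1$
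at the triple determines $m$ and hence the labels of all anchors. Two distinct
triples can both have label $1$ only if they have the same $m$ and different
$i$. So $\VC(\HH_d)=d$.

Let $m=\lfloor1/(2b)\rfloor$. Then $m\ge2$, $mb\le1/2$ and
$m\ge1/(4b)\ge1/(32p')$. For $J\in[m]^d$, let $P_J$ give the labeled point
$((m,i,j),-1)$ mass $p/d$ if $j=J_i$ and mass $b/d$ otherwise. The remaining
mass, which is at least $1/2$, is split equally between $(a_m,1)$ and
$(a_{m+1},-1)$. Define a reference distribution $P_\circ$ in the same way, but
with mass $b/d$ on all $md$ of these labeled triples. Bounding KL by the
$\chi^2$-divergence,
\begin{equation}\label{eq:KL}
D_{\mathrm{KL}}(P_J\|P_\circ)
\le\sum_z\frac{(P_J(z)-P_\circ(z))^2}{P_\circ(z)}
=\frac{(b-p)^2}b+\frac{(b-p)^2}{1-mb}\le\frac{128\Delta^2}{p'}.
\end{equation}

Under $P_J$, a hypothesis $h_{m',J'}$ with $m'\ne m$ misclassifies one of the
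two anchors, so its error is at least $1/4>p'$. The error of $h_{m,J'}$ is
\[
p+\frac{8\Delta}d\,\bigl|\{i:J'_i\ne J_i\}\bigr|,
\]
which equals $p$ when $J'=J$. Let $F$ be the set of pairs $(J,S)$ such that the
learner, on the sample $S$, outputs some $h_{m,J'}$ with $J'$ agreeing with
$J$ in at least $7d/8$ coordinates.

We finish with Fano's argument. Let $J$ be uniform. Let $\pi$ be the
probability of $F$ when $S\sim P_J^n$, and $\pi_\circ$ its probability when
$S\sim P_\circ^n$ independently of $J$. A proper $(p,p')$-learner has
$\pi\ge1/2$. A union bound over the set of agreeing coordinates gives
$\pi_\circ\le2^dm^{-7d/8}$. By \eqref{eq:KL} and the data-processing
inequality,
\[
\frac{128n\Delta^2}{p'}\ge\pi\log\frac1{\pi_\circ}-\log2
\ge\frac7{16}\,d\log\frac1{32p'}-\frac32\,d\log2.
\]
Hence $d\log(\e/p')\lesssim n\Delta^2/p'+d$. Part (a), applied to $\HH_d$,
gives $d\lesssim n\Delta^2/p'$, and (b) follows. \qed

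\subsection{Proof of Theorem~\ref{thm:losses}: Bounded Losses}

The lower bound is Theorem~\ref{thm:proper}, applied to the $0$--$1$-losses of
$\HH_d$. We prove the upper bounds.

\medskip\noindent\emph{A representation of the robust risk.}
Let $\mathcal W$ be the set of nonincreasing probability densities $w$ on
$(0,1)$ with $\int_0^1f(w(x))\,dx\le\rho$, and put $G_w(p)=\int_0^pw(x)\,dx$.
Each $G_w$ is concave and nondecreasing. Lemma~\ref{lem:shape}(a), applied to
Lebesgue measure and the event $(0,p)$, gives $G_w\le\QQ$. So $G_w$ is
admissible. We claim that
\begin{equation}\label{eq:kusuoka}
\RR(\ell;P)=\sup_{w\in\mathcal W}\int_0^1G_w\bigl(P(\ell>t)\bigr)\,dt.
\end{equation}
This is a representation of the type introduced by \citet{kusuoka2001}; see
also \citet{shapiro2017}. We include a proof because $P$ may have atoms.

Given $Q\in\mathcal U(P)$, let $w$ be the nonincreasing rearrangement of
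$dQ/dP$. Then $w\in\mathcal W$, and the Hardy--Littlewood inequality gives
$Q(\ell>t)\le G_w(P(\ell>t))$. Integrating over $t$ proves ``$\le$''.

Conversely, let $w\in\mathcal W$. Let $Z\sim P$, and let $V$ be uniform on
$(0,1)$ and independent of $Z$. Let $U$ be the value of
$P(\ell>y)+V\,P(\ell=y)$ at $y=\ell(Z)$. This is the randomized probability
integral transform of $-\ell(Z)$, so $U$ is uniform. The event $\{\ell(Z)>t\}$
is contained in $\{U\le P(\ell>t)\}$ and has the same probability, so the two
agree almost surely. Define $Q$ by $dQ/dP=\EE[w(U)\mid Z]$. Jensen's inequality
gives $Q\in\mathcal U(P)$, and $Q(\ell>t)=G_w(P(\ell>t))$ for every $t$. This
proves ``$\ge$''.

\medskip\noindent\emph{Uniform deviation.}
Work on the event \eqref{eq:dev} for the sets $A=\{\ell>t\}$. Apply
Lemma~\ref{lem:stable} with $r=1$, $p=P(A)\wedge P_n(A)$ and
$s=P(A)\vee P_n(A)$. It gives $|G_w(P(A))-G_w(P_n(A))|\le\eps$ for all $w$,
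$\ell$ and $t$. The first assertion follows from \eqref{eq:kusuoka} for $P$
and for $P_n$.

\medskip\noindent\emph{Excess risk.}
The first assertion alone gives excess risk $2\eps$ for DRERM. To obtain
$\eps$, we use the standard device of minimizing an upper confidence bound.

The map $\alpha$ is continuous on $(0,1)$ and $\alpha(\eps)>0$, so $\Psi_1$
and $\Phi_1$ are continuous at $\eps$. The strict inequality \eqref{eq:n}
therefore remains true with some $\eps'<\eps$ in place of $\eps$. For
$a\in[0,1]$, let
\[
u(a)=\max\{s\in[0,1]:s-\omega(s)\le a\}.
\]
This function is nondecreasing and $u(a)\ge a$. Define
\[
\overline\RR(\ell)=\sup_{w\in\mathcal W}\int_0^1
G_w\bigl(u(P_n(\ell>t))\bigr)\,dt,
\]
and choose $\hat\ell$ with
$\overline\RR(\hat\ell)\le\inf_\ell\overline\RR(\ell)+\eps-\eps'$.

Fix $\ell$ and $t$, and put $p=P(\ell>t)$, $a=P_n(\ell>t)$ and $s=u(a)$. If
$p\le a$, then $p\le s$. If $p>a$, then \eqref{eq:dev} gives
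$p-\omega(p)\le a$, and again $p\le s$. Consequently
\[
0\le s-p=(s-a)+(a-p)\le\omega(s)+\omega(a\vee p)\le2\omega(s).
\]
Lemma~\ref{lem:stable} at accuracy $\eps'$ yields
$G_w(p)\le G_w(s)\le G_w(p)+\eps'$ for all $w\in\mathcal W$. By
\eqref{eq:kusuoka},
\[
\RR(\ell;P)\le\overline\RR(\ell)\le\RR(\ell;P)+\eps'
\qquad\text{for all }\ell\in\mathcal L.
\]
Hence
$\RR(\hat\ell;P)\le\overline\RR(\hat\ell)\le\inf_\ell\RR(\ell;P)+\eps$. \qed

\end{document}
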